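# ON THE SHARP COUPLING OF THE BARRIER AND REGULARIZATION PARAMETERS FOR $P_0$ COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

The homotopy continuation trajectory of Zhao and Li couples a barrier parameter $\theta$ with a regularization parameter $\phi(\theta)$. We determine how small $\theta$ must be, relative to $\phi(\theta)$, for it to follow the Tikhonov trajectory of a $P_0$ complementarity problem. Among $P_0$-functions with a given modulus of continuity, one triangular example maximizes all the ordered components of the difference between the two trajectories. It follows that the trajectories have the same accumulation points for all locally Lipschitz $P_0$-functions on $R^n$ if and only if $\theta/\phi(\theta)^{2n-1}\to0$. We also find the exact thresholds for Hölder functions and show that, for $n\ge2$, no $\phi$ serves all continuous $P_0$-functions. For linear problems with a fixed $P_0$-matrix, when $\theta/\phi(\theta)\to0$, the largest deviation over all constant vectors has exact order $(\theta/\phi(\theta)^m)^{1/2}$. Here $m$ is $2k-1$ or $2k$, and $k$ is the largest index of a principal submatrix. The results compare the two trajectories and do not assert that either is bounded.

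*Key words.* Complementarity problems, homotopy continuation trajectories, Tikhonov regularization, $P_0$-functions.

**1. Introduction.** Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces, $e$ is the all-ones vector, and $e_j$ is the $j$th unit vector. We write $u\asymp v$ if $u/v$ stays between two positive constants as the parameter tends to zero.

For a continuous map $f:R^n\to R^n$, the complementarity problem CP($f$) asks for $x\ge0$ with $f(x)\ge0$ and $x^Tf(x)=0$. We assume that $f$ is a $P_0$-function: whenever $x\ne x'$, some index $i$ satisfies $x_i\neq x_i'$ and $(x_i-x'_i)(f_i(x)-f_i(x'))\ge0$. For $\mu>0$, the system

$$\bar x\ge0,\qquad \bar w=f(\bar x)+\mu\bar x\ge0,\qquad \bar x^T\bar w=0\tag{1}$$

then has a unique solution $\bar x(\mu)$. These points form the *Tikhonov trajectory*.

Zhao and Li (2001a) introduced an interior counterpart that exists without strict feasibility. Fix $(a,b)\in R^n_{++}\times R^n$ and a continuous, strictly increasing function $\phi$ with $\phi(0)=0$. For $\theta\in(0,1)$, we always write

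$$t=\theta/(1-\theta),\qquad \mu=\phi(\theta).$$

After a rescaling of the slack vector, their trajectory $x(\theta)$ is defined by

$$x>0,\qquad w=f(x)+\mu x+tb>0,\qquad x_iw_i=ta_i\quad(i=1,\dots,n).\tag{2}$$

As $\theta\to0$, every accumulation point of either trajectory solves CP($f$).

When the solution set is nonempty and bounded, trajectories of this kind approach it (Facchinei 1998, Facchinei and Kanzow 1999, Gowda and Tawhid 1999). More is known about the Tikhonov trajectory. For instance, if $f$ is polynomial and $\bar x(\mu)$ is bounded, then it converges (Sznajder and Gowda 1998). Tseng (1998) obtained error bounds for regularized problems.

For (2), Zhao and Li (2001a) assume $\theta/\phi(\theta)\to0$. They prove that the limit is the least 2-norm solution of a solvable monotone problem, and the least element solution of a $P_*$ problem that has one. For general $P_0$-functions they prove that accumulation points are weakly Pareto minimal. The results in which solvability alone controls related trajectories and methods likewise assume monotonicity or the $P_*$ property (Sun 1999; Zhao and Li 2001b, 2003). The recent quantitative theory of E.-Nagy and Végh (2026) and Ma et al. (2026) concerns the handicap, which is infinite outside $P_*$.

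Example 6.2 of Zhao and Li (2001a) shows that something changes beyond $P_*$. For $f(x)=(-2x_2,0)$, the Tikhonov trajectory is identically zero, yet the behavior of $x(\theta)$ is decided by the ratio $\theta/\phi(\theta)^3$. This suggests the following question: *Which coupling of $\theta$ and $\phi(\theta)$ makes (2) follow the Tikhonov trajectory of a $P_0$ problem, and what determines the exponent?* We have not found this question in the literature. Our answer has three parts.

- The $n$-dimensional version of that example is exactly the worst case (Theorem 3.1). This yields a necessary and sufficient condition on $\phi$ for each modulus of continuity (Theorem 4.1). For locally Lipschitz functions the condition is $\theta/\phi(\theta)^{2n-1}\to0$. Neither the $P_*$ property nor boundedness of the solution set is assumed.
- Each $P_0$-matrix has an integer exponent $m\le 2n-1$ that governs the deviation uniformly in the constant vector (Theorem 5.1). It is zero for $P$-matrices and one for the other $P_*$-matrices. A large exponent always comes from a triangular example inside the matrix (Proposition 5.1).
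- Near a point where $f$ is continuously differentiable, the exponent $2r$ suffices. Here $r$ is the largest algebraic multiplicity of zero as an eigenvalue of a principal submatrix of the Jacobian (Theorem 5.2).

Section 2 collects basic facts, and §3 proves the comparison theorem. Limiting behavior is studied in §4 and the exponent of a matrix in §5. Examples and conclusions follow in §§6 and 7.

**2. Preliminaries.** We call a trajectory bounded if it stays bounded as its parameter tends to zero. We use two known results.

LEMMA 2.1 (RAVINDRAN AND GOWDA 2000; ZHAO AND LI 2001a, THEOREMS 4.2 AND 4.3). *For a continuous $P_0$-function, each of the Systems* (1) *and* (2) *has exactly one solution. If the solution set of* CP($f$) *is nonempty and bounded, then $x(\theta)$ is bounded.*

LEMMA 2.2 (GALE AND NIKAIDO 1965; MORÉ AND RHEINBOLDT 1973).

(a) *If a $P_0$-function is continuously differentiable on an open set, its Jacobians there are $P_0$-matrices.*

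(b) *Let $g$ be continuously differentiable near a box $B$, with $g'(x)$ a $P$-matrix for all $x\in B$. Then $\max_i(x_i-x_i')(g_i(x)-g_i(x'))>0$ for all distinct $x,x'\in B$.*

DEFINITION 2.1. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $R_+$ that vanishes only at zero. We say that $f$ *has modulus* $\omega$ if $\|f(x)-f(x')\|\le\omega(\|x-x'\|)$ for all $x,x'$. We call $f$ *locally $\omega$-continuous* if on each bounded set this holds with $L\omega$ in place of $\omega$, for some constant $L$.

A modulus is subadditive and satisfies $\omega(\lambda s)\le\lambda\omega(s)$ for $\lambda\ge1$. From now on, let

$$\alpha=\|a\|,\qquad\beta=\|b\|,\qquad z=z(\theta)=x(\theta)-\bar x(\phi(\theta)).$$

By (1) and (2), $z_i(w_i-\bar w_i)=ta_i-x_i\bar w_i-\bar x_iw_i\le ta_i$. Hence

$$z_i\,[f_i(x)-f_i(\bar x)+\mu z_i]\le t\alpha+t\beta|z_i|\qquad(i=1,\dots,n).\tag{3}$$

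The next lemma allows us to localize.

LEMMA 2.3. *Let $f$ be a continuous $P_0$-function, and let $\Pi$ be the componentwise projection onto a closed box $B$. Then $\tilde f=f\circ\Pi$ is a continuous $P_0$-function. If the solution of* (1) *for one of $f,\tilde f$ lies in $B$, it is also the solution for the other. The same holds for* (2).

PROOF. Let $x\ne x'$. If $\Pi x=\Pi x'$, then $\tilde f(x)=\tilde f(x')$. Otherwise, take the index $i$ supplied by the $P_0$ property of $f$ for $\Pi x$ and $\Pi x'$. It also serves for $x$ and $x'$, because $x_i-x_i'$ has the sign of $(\Pi x-\Pi x')_i$. The last assertions follow from uniqueness, since $\tilde f=f$ on $B$. □

**3. A comparison theorem.** For a modulus $\omega$, the *chain* is the function

$$f_j(x)=-\omega(|x_{j+1}|)\quad(j<n),\qquad f_n(x)=0.\tag{4}$$

It is a $P_0$-function, as one sees by taking the last index at which two points differ. It has modulus $\omega$ by subadditivity. For $n=2$ and $\omega(s)=2s$, it agrees on $R^2_+$ with the example of Zhao and Li.

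Put $\xi_{n+1}=0$. For $j=n,\dots,1$, let $\xi_j$ be the positive root of

$$\mu\xi^2-[t\beta+\omega(\xi_{j+1})]\,\xi=t\alpha.\tag{5}$$

The root is nondecreasing in $\xi_{j+1}$, so $\xi_1\ge\dots\ge\xi_n$ by induction. Let $z_1^*\ge\dots\ge z_n^*$ be the numbers $|z_i|$ in decreasing order.

THEOREM 3.1. *Let $f$ be a $P_0$-function with modulus $\omega$. For every $\theta\in(0,1)$,*

$$z_j^*\le\xi_j\qquad(j=1,\dots,n).$$

*All $n$ inequalities are equalities for the chain with $(a,b)=(\alpha e,-\beta e)$.*

The proof uses the device of discarding small coordinates, familiar from coercivity arguments for $P_0$-functions (Facchinei and Kanzow 1999, Gowda and Tawhid 1999). We apply it at every position of the ordered vector.

PROOF OF THEOREM 3.1. Renumber the coordinates so that $|z_j|=z_j^*$, and put $z_{n+1}=0$. We argue by downward induction on $j$. Suppose that $|z_{j+1}|\le\xi_{j+1}$. We may assume $z_j\ne0$. Define

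$$v=(x_1,\dots,x_j,\bar x_{j+1},\dots,\bar x_n).$$

The points $v$ and $\bar x$ differ exactly in the first $j$ coordinates. Thus some $i\le j$ satisfies $z_i[f_i(v)-f_i(\bar x)]\ge0$. Since $\|x-v\|=|z_{j+1}|$, we obtain

$$z_i[f_i(x)-f_i(\bar x)]\ge z_i[f_i(x)-f_i(v)]\ge-|z_i|\,\omega(\xi_{j+1}).$$

Substitution into (3) gives

$$\mu|z_i|^2-[t\beta+\omega(\xi_{j+1})]\,|z_i|\le t\alpha.$$

Therefore $|z_j|\le|z_i|\le\xi_j$.

For the chain, $f(0)=0$, so $\bar x(\mu)=0$. With $(a,b)=(\alpha e,-\beta e)$, System (2) is the recursion (5). Hence $z=(\xi_1,\dots,\xi_n)$. □

**4. Limiting behavior of the trajectory.** Given $\omega$ and $\phi$, define

$$\eta_1=\sqrt{\theta/\phi(\theta)},\qquad\eta_{l+1}=\omega(\eta_l)/\phi(\theta).$$

THEOREM 4.1. *In* (a) *and* (b), *let $f$ be a locally $\omega$-continuous $P_0$-function and let $(a,b)\in R^n_{++}\times R^n$.*

(a) *Suppose that $\eta_l\to0$ for some $l\le n$. If $f$ has modulus $L\omega$ for some $L>0$, or if both trajectories are bounded, then $z^*_{n+1-l}=O(\eta_l)$.*

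(b) *Suppose that $\eta_n\to0$. Along any sequence $\theta\to0$ on which $x(\theta)$ or $\bar x(\phi(\theta))$ is bounded, $\|z\|=O(\eta_n)$. In particular, the two trajectories have the same accumulation points, and one is bounded, or convergent, if and only if the other is.*

(c) *Suppose that $\eta_n\not\to0$. Then there is a locally $\omega$-continuous $P_0$-function with a nonempty bounded solution set such that $\bar x(\mu)\equiv0$, while for $(a,b)=(e,0)$ the trajectory $x(\theta)$ has a nonzero accumulation point. If $\omega(s)=s$, this function can be taken to be $C^\infty$.*

PROOF. (a) If both trajectories are bounded, Lemma 2.3 reduces the claim to a function with modulus $L\omega$. We therefore assume such a modulus.

If $\eta_{i+1}\to0$, then $\omega(\eta_i)=\mu\eta_{i+1}\to0$, and so $\eta_i\to0$. Thus $\eta_1,\dots,\eta_l$ all tend to zero. Since $\omega(s)\ge\omega(1)s$ on $[0,1]$, we have $\eta_1\le\dots\le\eta_l$ for small $\theta$. The roots of (5), with $L\omega$ in place of $\omega$, satisfy

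$$\xi_j\le\frac{t\beta+L\omega(\xi_{j+1})}{\mu}+\sqrt{\frac{t\alpha}{\mu}}=\frac{L\omega(\xi_{j+1})}{\mu}+O(\eta_1).$$

Using $\omega(\lambda s)\le\lambda\omega(s)$ for $\lambda\ge1$, we get $\xi_{n+1-i}=O(\eta_i)$ for $i=1,\dots,l$ by induction. Theorem 3.1 now gives (a).

(b) Suppose that one of the two points has norm at most $\rho$ along the sequence. Take $B=[-\rho-1,\rho+1]^n$ in Lemma 2.3. Then $\tilde f$ has modulus $L\omega$ for some $L$, and the bounded point is also the corresponding point for $\tilde f$. By (a), the other point for $\tilde f$ lies within $O(\eta_n)$ of it, and hence eventually in $B$. By Lemma 2.3 again, it is the other point for $f$.

(c) For the chain with $(a,b)=(e,0)$, we have $\xi_n\ge\eta_1$ and $\xi_j\ge\omega(\xi_{j+1})/\mu$. Thus $\xi_1\ge\eta_n$, and the trajectory of the chain does not tend to zero.

Choose a nondecreasing $C^\infty$ function $h$ that vanishes on $(-\infty,1]$ and tends to $+\infty$. With the convention $x_{n+1}=0$, let

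$$f_j(x)=h(x_j)-\omega(|x_{j+1}|).$$

This function is locally $\omega$-continuous. It is a $P_0$-function by the argument used for (4), and $\bar x(\mu)\equiv0$. At a solution of CP($f$), either $x_j=0$ or $h(x_j)=\omega(x_{j+1})$. Downward induction shows that the solution set is bounded, so $x(\theta)$ is bounded by Lemma 2.1.

If $x(\theta)$ tended to zero, it would eventually coincide with the trajectory of the chain, which is impossible. Hence it has a nonzero accumulation point. When $\omega(s)=s$, the same proof works with $x_{j+1}$ in place of $|x_{j+1}|$. □

COROLLARY 4.1. *Let $0<\gamma\le1$. The two trajectories have the same accumulation points for all $(a,b)$ and all locally $\gamma$-Hölder $P_0$-functions on $R^n$ if and only if*

$$\theta/\phi(\theta)^{s_n}\to0,\qquad\text{where } s_n=1+2(\gamma^{-1}+\dots+\gamma^{-(n-1)}).$$

*For locally Lipschitz functions, $s_n=2n-1$. If $n\ge2$, no $\phi$ has this property for all continuous $P_0$-functions.*

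PROOF. For $\omega(s)=s^\gamma$, induction gives $\eta_l=(\theta/\phi(\theta)^{s_l})^{\gamma^{l-1}/2}$, and Theorem 4.1 applies. For the last assertion, choose $\theta_i\to0$ with $\sum_i\phi(\theta_i)<\infty$, and put

$$\omega(s)=\sum_i\phi(\theta_i)\min\{1,s/\eta_1(\theta_i)\}.$$

This is a modulus with $\eta_2(\theta_i)\ge1$. Hence $\eta_n\not\to0$, and Theorem 4.1(c) applies. □

Part (a) of Theorem 4.1 describes the range below the threshold. For a Lipschitz $P_0$-function, $\theta=o(\phi(\theta)^{2l-1})$ forces the $l$ smallest of the numbers $|z_i|$ to tend to zero. The usual assumption $\theta=o(\phi(\theta))$ thus controls one coordinate, and every two further powers of $\phi$ control one more. By Theorem 3.1, this count is exact.

As an application, we extend the least element theorem of Zhao and Li to a class not contained in $P_*$. A map $f$ is a *$Z$-function* if $f_i$ is nonincreasing in $x_j$ for all $j\ne i$. A point $u$ is *feasible* if $u\ge0$ and $f(u)\ge0$.

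COROLLARY 4.2. *Let $f$ be a locally Lipschitz $P_0$-function that is a $Z$-function and has a feasible point. If $\theta/\phi(\theta)^{2n-1}\to0$, then $x(\theta)$ converges to the least feasible point, which solves* CP($f$). *The condition on $\phi$ is necessary for this to hold for all such $f$.*

PROOF. We first use the standard least element argument (cf. Tamir 1974). Let $u$ be feasible, and let $v=\min\{\bar x(\mu),u\}$ componentwise. If $v\ne\bar x$, the $P_0$ property gives an index $i$ with $\bar x_i>v_i=u_i$ and

$$f_i(\bar x)\ge f_i(v)\ge f_i(u)\ge0.$$

Then $\bar x_i\bar w_i>0$, contrary to (1). Hence $\bar x(\mu)\le u$.

Every accumulation point of $\bar x(\mu)$ is therefore a solution lying below all feasible points, and so $\bar x(\mu)$ converges. Theorem 4.1(b) transfers the limit to $x(\theta)$. For necessity, take $f_j(x)=-x_{j+1}$ for $j<n$, $f_n=0$, and $(a,b)=(e,0)$. The least feasible point is zero, and $x_1(\theta)\ge(\theta/\phi(\theta)^{2n-1})^{1/2}$. □

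**5. The exponent of a $P_0$-matrix.** We now determine the coupling required by an individual matrix. For a $P$-matrix $A$, Mathias and Pang (1990) use the constant

$$c(A)=\min_{\|z\|=1}\max_i z_i(Az)_i>0.$$

Equivalently, $1/c(A)$ is the maximum of $\|z\|^2$ on the compact set

$$Z(A)=\{z:\ z_i(Az)_i\le1\text{ for all }i\}.$$

For $J\subseteq\{1,\dots,n\}$, let $A_J$ be the corresponding principal submatrix, with $\det A_\emptyset=1$. Let $R^J$ be $A_J^{-1}$ padded with zeros to order $n$. We abbreviate $J\setminus\{j\}$ to $J-j$, so that $R^J_{jj}=\det A_{J-j}/\det A_J$. Define

$$\Lambda(A)=\max_J\|R^J\|,\qquad G(A)=\max_J\max_{j\in J}\frac{\|R^Je_j\|^2}{R^J_{jj}}.$$

LEMMA 5.1. *For every $P$-matrix $A$,*

$$G(A)\le1/c(A)\le n^2G(A),\qquad G(A)\le\Lambda(A)\,(1+\Lambda(A)\|A\|).$$

PROOF. For $z=R^Je_j$, the product $z_i(Az)_i$ equals $R^J_{jj}$ if $i=j$ and vanishes otherwise. This gives $G\le1/c$.

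Next let $z\in Z(A)$. By passing to a principal submatrix, we may assume that all $z_i\ne0$. Put

$$d_i=\frac{2-z_i(Az)_i}{z_i^2}\ge\frac1{z_i^2},\qquad D=\operatorname{diag}(d).$$

Then $((A+D)z)_i=2/z_i$, and so

$$\|z\|\le2\sum_j\sqrt{d_j}\,\|(A+D)^{-1}e_j\|.\tag{6}$$

Expanding the determinant and the adjugate of $A+D$ in the $d_i$ gives

$$(A+D)^{-1}=\sum_J\pi_JR^J,\qquad\pi_J=\frac{\det A_J\prod_{i\notin J}d_i}{\det(A+D)}>0,\qquad\sum_J\pi_J=1.$$

(Such convex combinations are familiar in weighted least squares; see Ben-Tal and Teboulle 1990.) For $j\in J$, we have $d_j\pi_JR^J_{jj}=\pi_{J-j}$. Therefore

$$\sqrt{d_j}\,\|(A+D)^{-1}e_j\|\le\sqrt G\sum_{J\ni j}\sqrt{\pi_J\pi_{J-j}}\le\frac{\sqrt G}2\sum_{J\ni j}(\pi_J+\pi_{J-j})=\frac{\sqrt G}2.$$

With (6), this gives $\|z\|\le n\sqrt G$.

Finally, $R^Je_j/R^J_{jj}=e_j-R^{J-j}Ae_j$. Indeed, both vectors are supported in $J$, have $j$th component one, and are mapped by $A$ to vectors that vanish on $J-j$. The last inequality follows. □

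The *index* of a matrix is the order of its largest Jordan block for the eigenvalue zero, and is zero if the matrix is nonsingular. For a $P_0$-matrix $M$, let $k=k(M)$ be the largest index of a principal submatrix. The matrix $M+\mu I$ is a $P$-matrix, and the Jordan form shows that

$$\Lambda(M+\mu I)\asymp\mu^{-k}.\tag{7}$$

THEOREM 5.1. *Let $M$ be a $P_0$-matrix of order $n$.*

(a) *There is an integer $m=m(M)$ with $c(M+\mu I)\asymp\mu^m$ as $\mu\to0$. It satisfies $m\in\{2k-1,2k\}$ and $0\le m\le2n-1$.*

(b) *Fix $(a,b)$, and suppose that $b=0$ or $\theta/\phi(\theta)\to0$. For the problems with $f(x)=Mx+q$,*

$$\sup_{q\in R^n}\|x(\theta)-\bar x(\phi(\theta))\|\asymp\left(\theta/\phi(\theta)^m\right)^{1/2}.$$

(c) *There is a diagonal matrix $S$ with diagonal entries $\pm1$ such that, for $f(x)=SMSx$ and $(a,b)=(e,0)$, we have $\bar x(\mu)\equiv0$ and $\|x(\theta)\|^2=t/c(M+\mu I)$ for all small $\theta$.*

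PROOF. Write $A=M+\mu I$.

(a) The quantity $G(A)$ is the maximum of finitely many rational functions of $\mu$. Hence $G(A)\asymp\mu^{-m}$ for an integer $m$, and $c(A)\asymp\mu^m$ by Lemma 5.1. That lemma and (7) give $m\le2k$.

Subtracting $\mu$ from the $(j,j)$ entry of $A_J$ leaves a $P_0$-matrix. Thus $\det A_J\ge\mu\det A_{J-j}$, that is,

$$0<R^J_{jj}\le1/\mu.\tag{8}$$

It follows that $G(A)\ge\mu\Lambda(A)^2/n^2$, so $m\ge2k-1$. If $k=0$, then $M$ is a $P$-matrix and $m=0$.

If $k<n$, then $m\le2n-2$. If $k=n$, then $M$ is nilpotent. The coefficients of $\det(M+\mu I)$ are sums of nonnegative principal minors, so all principal minors of $M$ of positive order vanish. Then $R^J_{jj}=1/\mu$ throughout, and $m=2n-1$.

(b) First let $b=0$. By (3), $c(A)\|z\|^2\le t\alpha$ for every $q$, which gives the upper bound.

For the lower bound, fix $\theta$ and choose $J,j$ attaining $G(A)$. For $T>0$, put

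$$\bar x=T\sum_{i\in J-j}e_i,\qquad\bar w=T\sum_{i\notin J}e_i,\qquad q=\bar w-A\bar x.$$

Then $\bar x$ solves (1), and $w=\bar w+Az$. The upper bound shows that $z$ is bounded independently of $T$. Let $T\to\infty$ along a sequence on which $z$ converges. There are three types of indices.

- For $i\notin J$, we have $w_i\to\infty$, so $z_i=x_i\to0$.
- For $i\in J-j$, we have $x_i\to\infty$, so $(Az)_i=w_i\to0$.
- For $i=j$, we have $z_j(Az)_j=ta_j$.

The limit is therefore $\sigma R^Je_j$ with $\sigma^2R^J_{jj}=ta_j$. Its squared norm is $ta_jG(A)$, which gives the lower bound.

For general $b$, System (2) with data $(q,b)$ is the same as with data $(q+tb,0)$. The solution of (1) is a continuous piecewise linear function of $q$ with pieces $-R^Jq$ (Cottle et al. 1992). It thus has Lipschitz constant at most $\Lambda(A)$. The suprema for $b$ and for $0$ differ by at most $t\beta\Lambda(A)$. By (7) and $m\ge2k-1$,

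$$t\Lambda(A)\big/\sqrt{t\mu^{-m}}=O\big(\sqrt{t/\mu}\big)\to0.$$

(c) We use an extreme point argument of the kind employed in reverse convex programming (Hillestad and Jacobsen 1980). The maximum of the norm on $Z(A)$ is attained at an extreme point $z$ of its convex hull, and $z\in Z(A)$.

Suppose that fewer than $n$ of the defining inequalities are tight at $z$. Choose $h\ne0$ with $h_i(Az)_i+z_i(Ah)_i=0$ for every tight index $i$. For those indices, $h_i(Ah)_i=-h_i^2/z_i^2\le0$. Hence $z\pm\varepsilon h\in Z(A)$ for small $\varepsilon$, a contradiction.

Thus $z_i(Az)_i=1$ for all $i$. With $S=\operatorname{diag}(\operatorname{sign}z_i)$, the point $\sqrt t\,Sz$ solves (2) for $f(x)=SMSx$, and its squared norm is $t/c(A)$. For each $S$, the set of $\mu$ at which $S$ arises in this way is semialgebraic. These finitely many sets cover $(0,\infty)$, so one of them contains an interval $(0,\mu_0)$. □

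Since $m(SMS)=m(M)$, Part (c) shows that after a change of signs the order in (b) is attained by one fixed solvable problem.

By (a), $m=0$ exactly for $P$-matrices. If $M$ is a $P_*$-matrix with constant $\tau$, every $z\in Z(M+\mu I)$ satisfies

$$0\le z^TMz+\tau\sum_i\max\{0,z_i(Mz)_i\}\le n(1+\tau)-\mu\|z\|^2,$$

so $m\le1$. The ratio $\theta/\phi(\theta)$ of Zhao and Li is thus the first of $2n-1$ nontrivial levels, all of which occur (Example 6.1).

The next result shows that a large exponent always comes from a chain. Call a matrix a *chain matrix* if, after a simultaneous permutation of rows and columns, it is strictly upper triangular with no zero on its superdiagonal.

PROPOSITION 5.1. *Let $M$ be a $P_0$-matrix with $k(M)\ge1$. Then $k(M)$ is the largest order of a chain matrix that occurs as a Schur complement $M_J/M_K$, where $M_K$ is a nonsingular principal submatrix of $M_J$ of largest order (possibly empty).*

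PROOF. For such $J$ and $K$, nonnegativity of the principal minors shows that zero has algebraic multiplicity $|J|-|K|$ in $M_J$. If $M_J/M_K$ is a chain matrix, then $M_J$ has nullity one. Its index is then $|J|-|K|$, which is therefore at most $k$.

Conversely, choose a minimal $J$ such that $M_J$ has index $k$, and let $\nu$ be the algebraic multiplicity of its zero eigenvalue. Write $R=R^J$, computed for $M+\mu I$. Choose an entry with $R_{ij}\sim\sigma\mu^{-k}$, where $\sigma\ne0$. By minimality, each $l\in J$ satisfies

$$R_{ij}-R_{il}R_{lj}/R_{ll}=R^{J-l}_{ij}=O(\mu^{1-k}).$$

Multiply by $R_{ll}$, use (8), and sum over $l\in J$. This gives

$$R_{ij}\operatorname{tr}R-(R^2)_{ij}=O(\mu^{-k}).$$

Now $\operatorname{tr}R\sim\nu/\mu$ and $(R^2)_{ij}=-dR_{ij}/d\mu\sim k\sigma\mu^{-k-1}$. Hence $\nu=k$, and $M_J$ has a single Jordan block for zero.

It follows that $M_J/M_K$ has order $k$ and rank $k-1$. By maximality of $K$, all its principal minors of positive order vanish. Its digraph is acyclic, since a shortest cycle would give a nonzero principal minor. It is therefore strictly upper triangular after a permutation, and rank $k-1$ forces a nonzero superdiagonal. □

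To return to nonlinear problems, we need a quantitative form of Lemma 2.2(b).

LEMMA 5.2. *Let $g$ be continuously differentiable near a box $B$. Suppose that $g'(x)$ is a $P$-matrix with $c(g'(x))\ge c_0>0$ for all $x\in B$. Then*

$$\max_i(x_i-x_i')(g_i(x)-g_i(x'))\ge c_0\|x-x'\|^2\qquad(x,x'\in B).$$

PROOF. Let $v=x-x'\ne0$. Passing to a principal submatrix does not decrease $c$. We may therefore freeze the coordinates with $v_i=0$ and assume that there are none. Choose $l$ with $|v_l|=\|v\|$, and let $0<c_1<c_0$. Define a linear map $E$ by

$$(Eh)_i=\frac{c_1v_l^2}{v_i}\left(\frac{2h_l}{v_l}-\frac{h_i}{v_i}\right).$$

Since $s(2s'-s)\le s'^2$, we have $h_i(Eh)_i\le c_1h_l^2\le c_1\|h\|^2$ for all $i$ and $h$. Hence $g'-E$ is a $P$-matrix throughout $B$. Applying Lemma 2.2(b) to $g-E$, we find an index $i$ with

$$v_i(g_i(x)-g_i(x'))>v_i(Ev)_i=c_1\|v\|^2.$$

Now let $c_1\to c_0$. □

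THEOREM 5.2. *Let $f$ be a continuous $P_0$-function that is continuously differentiable near $x^*$. Let $r$ be the largest algebraic multiplicity of zero as an eigenvalue of a principal submatrix of $f'(x^*)$. If $\theta/\phi(\theta)^{2r}\to0$, then along any sequence $\theta\to0$,*

$$x(\theta)\to x^*\quad\text{if and only if}\quad\bar x(\phi(\theta))\to x^*.$$

PROOF. By Lemma 2.2(a), the polynomials $\det(f'(x)_J+\mu I)$ have nonnegative coefficients for $x$ near $x^*$. At $x^*$, each has a positive coefficient of degree at most $r$. By continuity, these determinants are bounded below by a positive multiple of $\mu^r$, for $\mu\le1$ and $x$ in a small cube $B$ centered at $x^*$. Cramer's rule and Lemma 5.1 give a constant $C$ with

$$c(f'(x)+\mu I)\ge c_0:=\mu^{2r}/C\qquad(x\in B,\ 0<\mu\le1).$$

Let $u$ and $\bar u$ solve (2) and (1) for $\tilde f=f\circ\Pi$, and put $v=\Pi u-\Pi\bar u$. If $v\ne0$, Lemma 5.2 gives an index $i$ with

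$$v_i[\tilde f_i(u)-\tilde f_i(\bar u)+\mu v_i]\ge c_0\|v\|^2.$$

Here $u_i-\bar u_i=\lambda v_i$ for some $\lambda\ge1$. Inequality (3) for $\tilde f$ yields $\lambda c_0\|v\|^2\le t\alpha+t\beta\lambda|v_i|$. Since $v$ is bounded, $\|v\|^2=O(t/\mu^{2r})\to0$.

Suppose that one of the two points for $f$ tends to $x^*$. By Lemma 2.3, it eventually equals the corresponding point for $\tilde f$. The projection of the other point for $\tilde f$ then tends to $x^*$, which is interior to $B$. That point therefore eventually lies in $B$ and tends to $x^*$. By Lemma 2.3, it is the other point for $f$. □

**6. Examples.** The first example shows that the exponents in §5 cannot be improved.

EXAMPLE 6.1. Let $N_k$ be the matrix of order $k$ with $-1$ on the superdiagonal and zeros elsewhere. The proof of Theorem 5.1(a) gives $m(N_k)=2k-1$.

Next let $M=N_{k+1}+e_{k+1}e_{k+1}^T$, $q=b=0$ and $a=e$. Solving (2) from the last coordinate gives $x_{k+1}\sim\sqrt t$ and $x_j\sim x_{j+1}/\mu$. Thus $x_1\sim\sqrt t/\mu^k$, and $m(M)=2k$. Adjoining an identity block does not change $m$, so every integer from $0$ to $2n-1$ occurs in dimension $n$. The second matrix has $r=k$ at $x^*=0$, so the condition in Theorem 5.2 is sharp for each $r\ge1$.

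One also cannot replace $2r$ by $m(f'(x^*))$ in Theorem 5.2. Let $g$ be a $C^1$ function with $g(s)=0$ for $s\le0$ and $g(s)=s/\log(1/s)$ for small $s>0$. For $n\ge2$, let $f_j=-g(x_{j+1})$ for $j<n$ and $f_n=0$, and take $(a,b)=(e,0)$. Then $\bar x(\mu)\equiv0$, $f'(0)=0$ and $m(f'(0))=1$. If $x(\theta)\to0$, then eventually $x_j\ge\sqrt{t/\mu}\ge\theta$ for all $j$, and

$$x_j\ge\frac{x_{j+1}}{\mu\log(1/\theta)}\qquad(j<n).$$

For $\phi(\theta)=\theta^p$ with $p>1/(2n-1)$, these inequalities force $x_1\to\infty$, a contradiction.

Outside the range of Theorem 4.1(b), the trajectory (2) can also succeed where the Tikhonov trajectory fails.

EXAMPLE 6.2. For $n\ge2$, let

$$f_1=x_2-1,\qquad f_j=-x_{j+1}\quad(2\le j<n),\qquad f_n=0.$$

This is a $P_0$-function, and $\bar x(\mu)=e_1/\mu$ is unbounded. With $(a,b)=(4e,0)$, the last $n-1$ equations of (2) give $x_2\sim2(\theta/\phi(\theta)^{2n-3})^{1/2}$, and $x_{j+1}\sim\mu x_j$ for $2\le j<n$. Take $\phi(\theta)=\theta^p$.

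- If $p>1/(2n-3)$, then $x_2\to\infty$.
- If $p<1/(2n-3)$, then $x_2\to0$, and $x_1\ge(1-x_2)/\mu\to\infty$.
- If $p=1/(2n-3)$, then $x(\theta)$ converges to the solution $2e_2$.

Exactly one exponent $p$ gives a bounded trajectory.

Solvability alone does not make the trajectory bounded, however the parameters are chosen.

EXAMPLE 6.3. Let $f(x)=(x_2-1,\,0,\,-x_4,\,0)$. This is a $P_0$-function, and $e_2$ solves CP($f$). Suppose that $x(\theta)$ converges along some sequence $\theta\to0$. The limit is feasible, so it has $x_2\ge1$ and $x_4=0$. From (2),

$$x_j\left(\frac\mu t\,x_j+b_j\right)=a_j\qquad(j=2,4).$$

The equation for $j=2$ shows that $\mu/t$ is bounded along the sequence. The equation for $j=4$ then gives $a_4=0$, a contradiction. Hence $\|x(\theta)\|\to\infty$ for every $\phi$ and every $(a,b)\in R^4_{++}\times R^4$.

The upper bounds in Theorems 3.1 and 4.1 also apply to the iterates of a path-following method. A pair $(x,w)>0$ with

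$$\max_ix_iw_i\le t\alpha,\qquad\|w-f(x)-\mu x\|\le t\beta$$

solves (2) for some $(a',b')$ with $\|a'\|\le\alpha$ and $\|b'\|\le\beta$. Those bounds depend on $(a,b)$ only through $\alpha$ and $\beta$.

**7. Conclusions.** The cube of $\phi$ in the example of Zhao and Li is the two-dimensional case of a general law. For locally Lipschitz $P_0$-functions on $R^n$, the condition $\theta/\phi(\theta)^{2n-1}\to0$ transfers boundedness, convergence and accumulation points between the two trajectories, and no weaker condition does so for the whole class. For a fixed $P_0$-matrix, the integer $m(M)$ gives the exact coupling uniformly in the constant vector. For an individual nonlinear function, Theorem 5.2 gives a sufficient exponent that is sharp in terms of $r$. We have not determined the exact exponent of each such function, and Example 6.1 shows that the exponent of the Jacobian at the limit can be too small.
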